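\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}

\title{The threshold between unitarity and loss of mass in the Schr\"odinger equation with a moving Dirac potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the modulus of continuity that a path $a$ needs for the equation $i\dd_t\psi=-\dd^2_{xx}\psi+\eta(t)\delta_{x=a(t)}\psi$ to define a quantum dynamics on $(0,1)$. If $a$ has a modulus $\omega$ with $\int_0^1\omega(h)^2h^{-2}dh<\infty$ and $\eta$ is real and bounded, there is a unitary propagator and the Galerkin approximations converge. If the integral diverges and $\omega$ satisfies a mild regularity assumption, then for every constant $\eta\neq0$ and every $T>0$ there is a path with modulus $\omega$, smooth on $[0,T)$, along which a normalized solution tends weakly to zero as $t\to T$. In particular, the equation is well-posed for all $\alpha$-H\"older paths exactly when $\alpha>1/2$. It is nevertheless almost surely well-posed along reflected fractional Brownian motion of any Hurst index, including Brownian motion.
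\end{abstract}

\section{Introduction}

A quantum particle in a box, interacting with a point obstacle of strength $\eta(t)\in\R$ located at $a(t)\in[0,1]$, is described by
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
i\dd_t\psi=-\dd^2_{xx}\psi+\eta(t)\delta_{x=a(t)}\psi, & x\in(0,1),\ t\in(0,T),\\
\psi(t,0)=\psi(t,1)=0,\\
\psi(0)=\psi^0\in L^2((0,1),\C).
\end{array}\right.
\end{equation}
Castro and Duca \cite{CD} use $\eta$ and $a$ as controls to permute eigenmodes, following \cite{Tu,DJT}. They single out two difficulties: the construction of the dynamics on a bounded interval, and the convergence of its Galerkin approximation. They treat both for $a\in C^3$ and $\eta\in C^2$.

One might expect the regularity of $a$ to be only a technical matter. The Hamiltonians in \eqref{eq} are self-adjoint and share the form domain $H^1_0$. Moreover, on the real line the dispersive estimate reduces the problem to a Volterra equation with kernel $O(|t-s|^{-1/2})$, which can be solved for every measurable path. We show that on an interval this expectation is false, and we locate the threshold.

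\medskip

Given a nondecreasing $\omega:(0,1]\to(0,\infty)$, write $a\in C^\omega$ if
$$[a]_\omega=\sup_{0<|t-s|\le1}\frac{|a(t)-a(s)|}{\omega(|t-s|)}<\infty.$$
We call $\omega$ \emph{regular} if, for some $\gamma\in(0,1/4]$, the function $h^{-\gamma}\omega(h)$ is nondecreasing and $h^{\gamma-1}\omega(h)$ is nonincreasing. After a modification away from $h=0$, this covers $h^\alpha|\log h|^{-\beta}$ for all $\alpha\in(0,1)$ and $\beta\in\R$. The deciding condition is
\begin{equation}\label{dini}
\int_0^1\frac{\omega(h)^2}{h^2}\,dh<\infty .
\end{equation}
\begin{enumerate}
\item If \eqref{dini} holds, $a\in C^\omega$ and $\eta\in L^\infty$, then \eqref{eq} has a unitary propagator. It is the limit of the Galerkin approximations, and also of the propagators along mollified paths (Theorem \ref{th_well}).
\item If $\omega$ is regular and \eqref{dini} fails, then a Dirac potential of any constant strength $\eta\ne0$ can make the particle disappear. For every $T>0$ there is a path in $C^\omega$, smooth before $T$ and arbitrarily close to a constant, along which a normalized solution tends weakly to $0$ as $t\to T$ (Theorem \ref{th_loss}). If the time and the size of the path are not prescribed, any given state, for instance the ground state, can be made to lose all but an arbitrarily small part of its mass (Corollary \ref{cor_any}).
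\item If $a$ is a fractional Brownian motion of any Hurst index, reflected at $0$ and $1$, then almost surely \eqref{eq} has a unitary propagator for all $\eta\in L^\infty$ (Theorem \ref{th_random}).
\end{enumerate}
Thus $C^3$ can be replaced by the H\"older class $C^\alpha$ if and only if $\alpha>1/2$, and by the modulus $h^{1/2}|\log h|^{-\beta}$ if and only if $\beta>1/2$.

\medskip

Let us describe how the mass is lost. A displacement of size $\theta/N$ changes the value of the $N$-th mode at the obstacle by about $\theta$. This change has a nonzero mean if the displacement oscillates with the frequency $\pi^2N^2$ of the mode. A path in $C^\omega$ can afford $\theta=\theta_N=N\omega(N^{-2})$, and it can do so at all the dyadic scales at once. Condition \eqref{dini} means $\sum\theta_N^2<\infty$. When it fails, the obstacle can follow a point where a normalized sum of many modes takes an arbitrarily large value $g$. It then acts like a rank-one Hamiltonian of size $\eta g^2$. In a time of order $g^{-2}$, this Hamiltonian produces a reflection that exchanges the state with another one of much higher frequency. Infinitely many exchanges, with rapidly growing $g$, fit in a finite time.

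The main difficulty is that a positive proportion of all dyadic scales may be needed, so the scales cannot be averaged out one after another. In addition, the slower oscillations of the obstacle shift the faster ones by the Doppler effect, and this excites unwanted modes as strongly as the wanted ones. We remove this effect by inserting at each scale an auxiliary oscillation, whose frequency is selected by an averaging argument.

\medskip
{\noindent\bf\underline{Some bibliography}}
\smallskip

The well-posedness result of \cite{CD} is obtained by fixing the obstacle with a change of variables and applying Kisy\'nski's theorem \cite{Ki}. This requires derivatives of the path. Point interactions on smooth paths are studied in \cite{NZ} on the line and in \cite{DFT,Po} in $\R^3$. Rough strengths have been considered when the spatial profile is fixed: see \cite{HMN} for a Dirac potential on the line and \cite{BDR} for singular profiles on the torus. Approximate controllability by the strength of a fixed Dirac potential is treated in \cite{BLP}. As in \cite{DFT,HMN}, we work with an integral equation for the value of the solution at the obstacle.

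Our positive results rest on $L^2$ estimates for free waves along the path. For periodic waves, such estimates are proved along segments in \cite{JK} and along a class of smooth curves in \cite{HJWW}. Condition \eqref{dini} is known in a different problem: Lewis and Silver \cite{LS} found it to be the sharp condition for the absolute continuity of caloric measure on a moving boundary. Counterexamples built from resonant oscillations on shrinking time intervals go back to \cite{CDS}, for wave equations with a time-dependent speed. We are not aware of an earlier example of loss of mass for \eqref{eq}.

\medskip
{\noindent\bf\underline{Scheme of the work}}
\smallskip

Section \ref{sec_well} proves well-posedness and the convergence of the approximations under \eqref{dini}. Section \ref{sec_loss} constructs the paths along which mass is lost. Section \ref{sec_random} deals with random paths, and Section \ref{sec_comments} collects some consequences and limitations.

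\section{Well-posedness}\label{sec_well}

Let $A$ be the operator $-\dd^2_{xx}$ with Dirichlet conditions on $L^2=L^2((0,1),\C)$. Its eigenfunctions are $w_k(x)=\sqrt2\sin(k\pi x)$, $k\geq1$, which we regard as functions on $\R$, and its eigenvalues are $\nu_k=\pi^2k^2$. Scalar products are linear in the first argument, and $\varphi_k=\la\varphi,w_k\ra$. Unmarked norms are $L^2$ norms or operator norms. We denote by $P^n$ the projection on the first $n$ modes. The letters $M,N,N'$ always denote powers of $2$, and $\Delta_M$ is the projection on the modes $M\le k<2M$.

Let $a:[0,T]\to[0,1]$ be measurable and $\eta\in L^\infty((0,T),\R)$. A \emph{solution} of \eqref{eq} is a function $\psi\in C([0,T];L^2)$ with $\psi(0)=\psi^0$ such that $(P^n\psi)(t,a(t))$ converges in $L^2(0,T)$ to some $q$, and
\begin{equation}\label{modes}
i\psi_k'=\nu_k\psi_k+\eta\,q\,w_k(a),\qquad k\ge1 .
\end{equation}
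If $\psi\in C([0,T];H^1_0)$, then $q(t)=\psi(t,a(t))$, so the finite-energy solutions of \cite{CD} are included. By \eqref{modes},
$$\frac d{dt}\|P^n\psi\|^2=2\,{\rm Im}\big(\eta q\,\overline{(P^n\psi)(t,a(t))}\big)\longrightarrow0\quad\text{in }L^1(0,T).$$
Hence solutions conserve their norm and are unique, for any path. What is at stake is their existence.

The Galerkin approximation $\psi^{(n)}$ of \cite{CD} takes values in the range of $P^n$, starts from $P^n\psi^0$, and solves \eqref{modes} for $k\le n$ with $q(t)=\psi^{(n)}(t,a(t))$.

\begin{theorem}\label{th_well}
Assume \eqref{dini}. Let $a\in C^\omega([0,T],[0,1])$ and $\eta\in L^\infty((0,T),\R)$.
\begin{itemize}
\item[(a)] For every $\psi^0\in L^2$, equation \eqref{eq} has a unique solution $\psi(t)=\Gamma_0^t\psi^0$, and $\Gamma_0^t$ is unitary.
\item[(b)] The Galerkin approximations converge to $\psi$ in $C([0,T];L^2)$.
\item[(c)] If $a_n\to a$ uniformly with $\sup_n[a_n]_\omega<\infty$, and $\eta_n\to\eta$ almost everywhere with $\sup_n\|\eta_n\|_\infty<\infty$, then the corresponding solutions converge to $\psi$ in $C([0,T];L^2)$.
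\end{itemize}
\end{theorem}

We first reduce the theorem to an estimate on free waves, and then prove that estimate.

\subsection{Admissible paths}

Let $I=[t_0,t_1]$. For finite sums $\varphi=\sum\varphi_kw_k$, define the trace of the free wave by
$$(B\varphi)(t)=(e^{-itA}\varphi)(a(t))=\sum_k\varphi_ke^{-i\nu_kt}w_k(a(t)),\qquad t\in I .$$
We say that $a$ is \emph{admissible} on $I$ if $B$ extends to a bounded operator from $L^2$ to $L^2(I)$ and, for some $C_0,\kappa>0$,
\begin{equation}\label{adm}
\|1_JB\|^2\le C_0\big(|J|/|I|\big)^\kappa\qquad\text{for all intervals }J\subset I .
\end{equation}
Let $\mathcal D_\ell$ be the partition of $I$ into $2^\ell$ equal intervals, and let $J^-,J^+$ be the left and right halves of $J$. Decomposing the triangle $\{s<t\}$ as in \cite{CK}, we set
\begin{equation}\label{K}
K=\sum_{\ell\ge0}K_\ell,\qquad K_\ell=\sum_{J\in\mathcal D_\ell}1_{J^+}BB^*1_{J^-}.
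\end{equation}
By \eqref{adm}, $\|K_\ell\|\le C_02^{-\kappa\ell}$, so the series converges in norm.

\begin{proposition}\label{prop_adm}
Let $a$ be admissible on $I$ and $\eta\in L^\infty(I,\R)$. Then $1+iK\eta$ is invertible on $L^2(I)$, and its inverse is bounded in terms of $\kappa$ and $C_0\|\eta\|_\infty$. For $z\in L^2$, the solution with $\psi(t_0)=e^{-it_0A}z$ exists and is given by
\begin{equation}\label{charge}
q+iK(\eta q)=Bz,\qquad e^{itA}\psi(t)=z-iB^*(1_{[t_0,t]}\eta q).
\end{equation}
The propagator $\Gamma_{t_0}^t$ is unitary, and the Galerkin approximations converge in $C(I;L^2)$.

Suppose moreover that the paths $a_n$ satisfy \eqref{adm} with the same constants, that $B_n\to B$ and $B_n^*\to B^*$ strongly, and that $\eta_n\to\eta$ boundedly and almost everywhere. Then the corresponding solutions converge in $C(I;L^2)$.
\end{proposition}

\begin{proof}
Choose $m$ with $\|\eta\|_\infty\sum_{\ell\ge m}C_02^{-\kappa\ell}\le1/2$. With respect to $\mathcal D_m$, the operator $\sum_{\ell\ge m}K_\ell$ is block diagonal and $\sum_{\ell<m}K_\ell$ is strictly block triangular. This gives the inverse and its bound.

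Define $q$ and $\psi$ by \eqref{charge}. Then $\psi$ is continuous and satisfies \eqref{modes}. Let $K^{(n)}$ be the operator \eqref{K} with $BP^n$ in place of $B$. Its kernel is
$$1_{s<t}\sum_{k\le n}e^{-i\nu_k(t-s)}w_k(a(t))w_k(a(s)),$$
and $K^{(n)}\to K$ strongly, by dominated convergence in $\ell$. Therefore
\begin{equation}\label{partial}
(P^n\psi)(t,a(t))=BP^nz-iK^{(n)}(\eta q)\longrightarrow q\quad\text{in }L^2(I),
\end{equation}
and $\psi$ is a solution. The propagator is isometric. It is onto because the time-reversed path is also admissible and $\overline{\psi(-t)}$ solves the time-reversed equation.

Under the last assumptions, $K_n\eta_n\to K\eta$ strongly, again by dominated convergence. The inverses are uniformly bounded, so $q_n\to q$ in $L^2(I)$. The set $\{1_{[t_0,t]}\eta q:t\in I\}$ is compact in $L^2(I)$, so \eqref{charge} gives convergence uniformly in $t$. The same argument, with $B_n=BP^n$ and $P^nz$ in place of $z$, applies to the Galerkin approximations.
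\end{proof}

\subsection{The trace inequality}

We begin with one dyadic block, working on time intervals of length $1/M$ as in \cite{BGT}.

\begin{lemma}\label{lem_block}
If $b$ is real and $|b(t)-b(s)|\le L|t-s|^{1/2}$ on an interval $J$, then
$$\int_J\Big|\sum_{M\le k<2M}c_ke^{\pm i\pi kb(t)-i\nu_kt}\Big|^2dt\le C_L\Big(|J|+\frac1M\Big)\sum|c_k|^2 .$$
\end{lemma}

\begin{proof}
By subdivision we may assume $|J|\le1/(30M)$. Take $\rho\in C_c^\infty((1/2,3))$ with $\rho\ge1_{[1,2]}$. By duality, it suffices to bound by $C_L/M$ the norm of the operator on $L^2(J)$ with kernel
$$S(t,s)=\sum_k\rho(k/M)e^{i\pi k\xi-i\pi^2k^2\tau},\qquad\tau=t-s,\quad\xi=\pm(b(t)-b(s)).$$
We always have $|S|\le CM$. Suppose $|\tau|\ge L^2/M^2$, so that $|\xi|\le M|\tau|$. Poisson summation gives
$$S=M\sum_{m\in\mathbb Z}\int\rho(x)e^{i\Phi_m(x)}dx,\qquad\Phi_m=\pi M\xi x-\pi^2M^2\tau x^2-2\pi mMx .$$
On the support of $\rho$ we have $M^2|\tau|\le|\Phi_0'|\le\pi M$, and hence $|\Phi_m'|\ge\pi|m|M$ for $m\neq0$. Also $|\Phi_m''|=2\pi^2M^2|\tau|$. Two integrations by parts give $|S|\le CM(M^2|\tau|)^{-2}$, and Schur's test concludes the proof.
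\end{proof}

Write $u_M=e^{-itA}\Delta_M\varphi$. For $b$ as in the lemma and $j=0,1,2$, we obtain
\begin{equation}\label{block}
\|(\dd_x^ju_M)(t,b(t))\|_{L^2(J)}\le C_LM^j\big(|J|+M^{-1}\big)^{1/2}\|\Delta_M\varphi\| .
\end{equation}
In the next statement each block may be evaluated on its own path. This freedom will be used in Section \ref{sec_loss}.

\begin{proposition}\label{prop_trace}
Let $|I|\le1$. Let $a_M:I\to\R$ satisfy $|a_M(t)-a_M(s)|\le L|t-s|^{1/2}$ for all $t,s$, and $|a_M(t)-a_M(s)|\le\theta_M/M$ when $|t-s|\le M^{-2}$. Then, for finite sums $\varphi$,
$$\Big\|\sum_Mu_M(t,a_M(t))\Big\|_{L^2(I)}^2\le C_L\Big(|I|^{1/2}+|I|\sum_M\theta_M^2\Big)\|\varphi\|^2 .$$
\end{proposition}

\begin{proof}
We may assume $\theta_M\le L$. By the Cauchy--Schwarz inequality, the blocks $M<|I|^{-1/2}$ contribute at most $C|I|^{1/2}\|\varphi\|^2$. From now on $M\ge|I|^{-1/2}$.

\smallskip\noindent{\bf 1) Smoothing the path.} Extend $a_M$ to $\R$ by constants and put $b_M(t)=M^2\int_t^{t+M^{-2}}a_M$. Then
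$$|a_M-b_M|\le\theta_M/M,\qquad|b_M'|\le\theta_MM,$$
and \eqref{block} applies to every convex combination of $a_M$ and $b_M$. Let $0\le\zeta\le1$ equal $1$ on $I$, be supported in the concentric interval of triple length, and satisfy $|\zeta'|\le1/|I|$. Let $U_M=iA^{-1}u_M$, so that $\dd_tU_M=u_M$. Set
$$G_M=\zeta\,u_M(t,b_M),\qquad F_M=\zeta\,U_M(t,b_M),$$
$$c_M=\big(|I|+M^{-1}\big)^{1/2}\|\Delta_M\varphi\|,\qquad r_M=\Big(\theta_M+\frac1{|I|M^2}\Big)c_M .$$
The chain rule and \eqref{block} give, in $L^2(\R)$,
\begin{align}
\|G_M\|+M^{-2}\|G_M'\|+M^2\|F_M\|&\le C_Lc_M,\label{GF1}\\
\|\zeta\,u_M(t,a_M)-G_M\|+\|G_M-F_M'\|&\le C_Lr_M .\label{GF2}
\end{align}
Furthermore,
\begin{equation}\label{sums}
\sum c_M^2+\Big(\sum r_M\Big)^2\le C_L\Big(|I|^{1/2}+|I|\sum\theta_M^2\Big)\|\varphi\|^2 .
\end{equation}

\smallskip\noindent{\bf 2) Almost orthogonality.} Let $\Sigma_M=\sum_{N<M}G_N$ and $\Sigma^*=\sup_M\|\Sigma_M\|$. An integration by parts gives
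$$|\la G_M,\Sigma_M\ra|\le|\la F_M,\Sigma_M'\ra|+C_Lr_M\Sigma^*\le C_L\sum_{N<M}\frac{N^2}{M^2}c_Nc_M+C_Lr_M\Sigma^* .$$
We sum the identities $\|\Sigma_{2M}\|^2-\|\Sigma_M\|^2=\|G_M\|^2+2\,{\rm Re}\la G_M,\Sigma_M\ra$ and find
$$(\Sigma^*)^2\le C_L\sum c_M^2+C_L\Sigma^*\sum r_M .$$
The result follows from \eqref{GF2} and \eqref{sums}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_well}]
It is enough to work on an interval $I$ of length at most $1$. Since $\omega$ is monotone, \eqref{dini} is equivalent to
\begin{equation}\label{dini2}
\sum_M\big(M\omega(M^{-2})\big)^2<\infty .
\end{equation}
Apply Proposition \ref{prop_trace} on each $J\subset I$ with $a_M=a$, $\theta_M=[a]_\omega M\omega(M^{-2})$ and $L=2\sup\theta_M$. It gives $\|1_JB\|^2\le C|J|^{1/2}$, so (a) and (b) follow from Proposition \ref{prop_adm}.

In (c), this bound is uniform in $n$. We have $B_n\varphi\to B\varphi$ for finite sums, hence for all $\varphi$. If $f$ is smooth and supported in the interior of $I$, each coefficient of $B_n^*f$ converges to that of $B^*f$. By \eqref{GF1} and \eqref{GF2},
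$$\|\Delta_MB_n^*f\|\le C_f\big(M\omega(M^{-2})+M^{-2}\big)$$
uniformly in $n$. The right side is square summable, so $B_n^*f\to B^*f$. By density $B_n^*\to B^*$ strongly, and Proposition \ref{prop_adm} applies.
\end{proof}

\section{Loss of mass}\label{sec_loss}

Throughout this section $\eta$ is a nonzero real constant. For a path that is smooth on $[0,T)$, the unitary propagator $\Gamma_0^t$ exists for $t<T$, and when $\eta>0$ it is that of \cite{CD}. The loss of mass below therefore does not depend on how one defines solutions along rough paths.

\begin{theorem}\label{th_loss}
Let $\omega$ be a regular modulus for which \eqref{dini} fails. Let $\eta\neq0$, $T>0$ and $\varepsilon>0$. There is a path $a:[0,T]\to(0,1)$, of class $C^\infty$ on $[0,T)$, equal to $1/2$ near $t=0$ and at $t=T$, with $[a]_\omega\le\varepsilon$, and with the following properties.
\begin{itemize}
\item[(a)] As $t\to T$, the operators $\Gamma_0^t$ converge weakly to an operator $W$ with $WW^*=1$.
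\item[(b)] There is $\psi_*\in L^2$ with $\|\psi_*\|=1$ and $W\psi_*=0$.
\end{itemize}
Consequently $\|W\psi^0\|^2\le\|\psi^0\|^2-|\la\psi^0,\psi_*\ra|^2$ for all $\psi^0$. If $\psi^0$ is not orthogonal to $\psi_*$, then $\Gamma_0^t\psi^0$ has no strong limit at $T$, equation \eqref{eq} has no solution on $[0,T]$, and the Galerkin approximations do not converge in $C([0,T];L^2)$.
\end{theorem}

\begin{corollary}\label{cor_any}
Let $\omega$ and $\eta$ be as in Theorem \ref{th_loss}. For every unit vector $\psi^0$ and every $\varepsilon>0$, there are $T>0$ and $a\in C^\omega([0,T],(0,1))$, smooth on $[0,T)$, such that $\Gamma_0^t\psi^0$ converges weakly as $t\to T$ to a vector of norm at most $\varepsilon$.
\end{corollary}

The proof of the theorem has three parts:
\begin{enumerate}
\item the construction of smooth paths along which $B$ acts like a prescribed rank-one operator of large norm;
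\item the computation of the propagator along these paths, which is close to a reflection;
\item the concatenation of infinitely many reflections.
\end{enumerate}

\subsection{Resonant paths}

Let $\gamma\in(0,1/4]$ be the exponent in the regularity of $\omega$. Fix $\chi_0\in C_c^\infty((0,1))$ with $0\le\chi_0\le1$ and $\int\chi_0^2=1/2$. On $I=[t_0,t_1]$ we use the cutoff $\chi(t)=\chi_0((t-t_0)/|I|)$.

For a finite set $E$ of powers of $2$, let $X_E={\rm span}\{w_N:N\in E\}$. We call $(E,v)$ a \emph{$(g,Q)$-pair} if
\begin{itemize}
\item $\min E\ge Q$, and $N\ge QN'$ whenever $N>N'$ belong to $E$;
\item $v\in X_E$ has real coefficients, $\|v\|=g$, and $|v_N|\le1/Q$ for all $N\in E$.
\end{itemize}
The operator that we want to imitate is
$$(B^\flat\varphi)(t)=\chi(t)\la\varphi,v\ra,\qquad (B^\flat)^*f=\Big(\int_If\chi\Big)v .$$

\begin{lemma}\label{lem_path}
Let $|I|\le1$ and $g\ge1$. Let $\mathcal F$ be a finite set of piecewise $C^1$ functions in the unit ball of $L^2(I)$. If $Q$ is large enough, then for every $(g,Q)$-pair $(E,v)$ there is $a\in C^\infty(I,(0,1))$, equal to $1/2$ near the endpoints, such that
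\begin{gather}
|a(t)-a(s)|\le C\sum_{N\in E}|v_N|\min\Big(\frac1N,N|t-s|\Big)+Q^{-\gamma/2}|t-s|^{1-\gamma},\label{p1}\\
\|1_JB\|^2\le C\big(|J|^{1/2}+g^2|J|\big)\qquad\text{for all intervals }J\subset I,\label{p2}\\
\|(B-B^\flat)^*f\|\le C|I|^{1/4}\qquad\text{for all }f\in\mathcal F,\label{p3}\\
\|(B-B^\flat)z\|\le C|I|^{1/4}\|z\|\qquad\text{for all }z\in X_E .\label{p4}
\end{gather}
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Fix a power of two $R\ge g$. We use three more large parameters $D$, $\Lambda$ and $Q$, chosen in this order. The symbol $o(1)$ denotes a quantity that tends to $0$ as $Q\to\infty$ with the other parameters fixed, uniformly in $(E,v)$, in $N\in E$ and in the frequencies $\Omega_N$ below.

\smallskip\noindent{\bf 1) The path.} Let $0\le\tilde\chi\le1$ be smooth, supported in the interior of $I$, and equal to $1$ on the support of $\chi$. Given frequencies $\Omega_N\in[0,\Lambda N]$, define, for $N\in E$ in increasing order,
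$$d_N=\frac DN\,\tilde\chi\sin(\Omega_Nt),\qquad y_N=\frac12+\sum_{N'\le N}d_{N'}+\sum_{N'<N}\alpha_{N'},$$
$$\alpha_N=\frac{2\sqrt2\,v_N}{\pi N}\,\chi\cos(\pi Ny_N)\cos(\nu_Nt),$$
where the sums run over $E$. The path is
$$a=\frac12+\sum_{N\in E}(d_N+\alpha_N).$$
The term $\alpha_N$ resonates with the mode $N$, and $d_N$ is the auxiliary oscillation mentioned in the introduction.

We have $|\alpha_N|\le|v_N|/N$ and $|a-1/2|\le CD/Q$. For large $Q$ we also have $|d_N'|\le2D\Lambda$ and
\begin{equation}\label{speed}
|y_N'|\le2D\Lambda\log_2N+24N/Q^2=o(1)N,\qquad|\alpha_N'|\le12|v_N|N .
\end{equation}
These two bounds follow by induction. The second one for all $N'<N$ gives the first one for $N$. The first one gives the second, because $|\alpha_N'|\le|v_N|N^{-1}(|\chi'|+\pi N|y_N'|+\pi^2N^2)$. For $h>0$ and large $Q$,
$$\sum_{N\in E}\min\Big(\frac{2D}N,2D\Lambda h\Big)\le2D\Lambda h^{1-\gamma}\sum_{N\ge Q}N^{-\gamma}\le Q^{-\gamma/2}h^{1-\gamma}.$$
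This proves \eqref{p1}. The same estimate holds when some of the terms $d_N,\alpha_N$ are omitted from $a$, and an omitted $\alpha_N$ does not contribute to its right side. In particular, all these partial paths and their convex combinations are $\frac12$-H\"older with an absolute constant.

For the path $a$ we can take in Proposition \ref{prop_trace}
\begin{equation}\label{theta}
\theta_M=C\sum_{N\in E}|v_N|\min\Big(\frac MN,\frac NM\Big)+M^{-1/2}.
\end{equation}
Young's inequality gives $\sum\theta_M^2\le Cg^2$, and \eqref{p2} follows.

\smallskip\noindent{\bf 2) Linearization in $\alpha_N$.} For $N\in E$, the blocks $M\in[N/R,RN]$ cover the set of modes $Z_N=\{k:N/R\le k<2RN\}$. These sets are disjoint when $Q>2R^2$. Put $a_M=a-\alpha_N$ if $M\in[N/R,RN]$ for some $N\in E$, and $a_M=a$ otherwise. For $a_M$, the sum in \eqref{theta} contains only terms with $\min(M/N,N/M)<1/R$. Young's inequality now gives $\sum\theta_M^2\le C(g^2/R^2+1)\le C$. By Proposition \ref{prop_trace},
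$$\Big\|\sum_Mu_M(t,a_M)\Big\|_{L^2(I)}\le C|I|^{1/4}\|\varphi\| .$$
For $M\in[N/R,RN]$ we write
$$u_M(t,a)-u_M(t,a_M)-\alpha_N\dd_xu_M(t,y_N)=\alpha_N\int_0^1\big(\dd_xu_M(t,a_M+s\alpha_N)-\dd_xu_M(t,y_N)\big)ds .$$
Here $|a_M+s\alpha_N-y_N|\le CD/(QN)$. By \eqref{block} with $j=2$, the right side has norm at most $CDR^2Q^{-1}|v_N|\,\|\Delta_M\varphi\|$. Each $N$ corresponds to $2\log_2R+1$ blocks, so the sum of these errors is $o(1)\|\varphi\|$ by the Cauchy--Schwarz inequality. Hence, for large $Q$,
\begin{equation}\label{sharp}
\|B-B^\sharp\|\le C|I|^{1/4},
\end{equation}
where $B^\sharp\varphi$ is the sum of the terms $\alpha_N\dd_xu_M(t,y_N)$, that is,
$$B^\sharp\varphi=4\chi\sum_{N\in E}v_N\sum_{k\in Z_N}\frac kN\,\varphi_k\cos(\pi Ny_N)\cos(\pi ky_N)\cos(\nu_Nt)e^{-i\nu_kt}.$$
It remains to compare $B^\sharp$ with $B^\flat$. We will use the dual form of Lemma \ref{lem_block}: for each partial path $b$ and each $h\in L^2(I)$,
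\begin{equation}\label{bessel}
\sum_{k\in Z_N}\Big|\int_Ih\,e^{\pm i\pi kb+i\nu_kt}dt\Big|^2\le C_R\|h\|^2 .
\end{equation}

\smallskip\noindent{\bf 3) Choice of the frequencies.} For $f\in\mathcal F$ and each of the four choices of signs, let
$$S_k=\int_If\chi\,e^{\pm i\pi(k+N)y_N}e^{i(\nu_k\pm\nu_N)t}dt,\qquad k\in Z_N .$$
For $N'<N$ in $E$, let
$$S'_{N'}=\int_I\chi^2\cos(2\pi N'y_{N'})\,e^{2i\pi Ny_N}dt .$$
We claim that the $\Omega_N$ can be chosen successively so that, in all these cases,
\begin{equation}\label{delta}
\|S\|_{\ell^2(Z_N)}\le\delta,\qquad|S'_{N'}|\le\delta,\qquad\delta=C_RD^{-1/2}+C_{R,D,\mathcal F}\Lambda^{-1/2}.
\end{equation}
Suppose that the earlier frequencies are fixed. On the support of $\chi$ we have $y_N=b+(D/N)\sin(\Omega_Nt)$, where the partial path $b=y_N-d_N$ does not depend on $\Omega_N$. In $S_k$ we insert the expansion in Bessel functions
$$e^{\pm ix_k\sin(\Omega_Nt)}=\sum_{m\in\mathbb Z}\mathcal J_m(\pm x_k)e^{im\Omega_Nt},\qquad x_k=\frac{\pi D(k+N)}N\in[\pi D,3\pi DR].$$
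Since $|\mathcal J_0(x)|\le C|x|^{-1/2}$, estimate \eqref{bessel} bounds the $\ell^2$ norm of the term $m=0$ by $C_RD^{-1/2}$.

The term $m\ne0$ has the form $\mathcal J_m(\pm x_k)\int_Ih_ke^{im\Omega_Nt}dt$, where $\|h_k\|\le1$ and $h_k$ does not depend on $\Omega_N$. Plancherel's identity gives
$$\frac1{\Lambda N}\int_0^{\Lambda N}\sum_{k\in Z_N}\Big|\int_Ih_ke^{im\Omega t}dt\Big|^2d\Omega\le\frac{2\pi\,\#Z_N}{\Lambda N}\le\frac{4\pi R}\Lambda .$$
Moreover $\sum_m\sup_{|x|\le3\pi DR}|\mathcal J_m(x)|<\infty$, because $|\mathcal J_m(x)|\le|x/2|^{|m|}/|m|!$. So the $\ell^2$ norm of the sum over $m\neq0$ has mean at most $C_{R,D}\Lambda^{-1/2}$ over $\Omega_N\in[0,\Lambda N]$.

The integrals $S'_{N'}$ are treated in the same way, with $x=2\pi D$. There are at most $N$ of them, and the term $m=0$ of each is at most $CD^{-1/2}$. We now have $4\,\#\mathcal F+1$ nonnegative functions of $\Omega_N$ with small mean. We choose a point where their sum does not exceed its mean, and \eqref{delta} follows. By choosing $D$ and then $\Lambda$, we can make $\delta$ as small as we wish.

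\smallskip\noindent{\bf 4) Proof of \eqref{p3}.} For $k\in Z_N$, the $k$-th coefficient of $(B^\sharp)^*f$ is
$$v_N\frac kN\sum_\pm\int_If\chi\big[\cos(\pi(k-N)y_N)+\cos(\pi(k+N)y_N)\big]e^{i(\nu_k\pm\nu_N)t}dt,$$
and the other coefficients vanish. The second cosine is controlled by \eqref{delta}. The first cosine, with $k=N$ and the minus sign, gives exactly the coefficient $v_N\int f\chi$ of $(B^\flat)^*f$.

In the remaining terms, $\mu=\nu_k\pm\nu_N$ satisfies $|\mu|\ge\pi^2N\max(1,|k-N|)$. Since $f\chi$ has bounded variation, an integration by parts gives
$$\Big|\int_If\chi e^{\pm i\pi(k-N)y_N+i\mu t}dt\Big|\le\frac{C_{\mathcal F,I}}{|\mu|}+\frac1N\Big|\int_If\chi y_N'e^{\pm i\pi(k-N)y_N+i\mu t}dt\Big| .$$
By \eqref{speed} and \eqref{bessel}, the right side is $o(1)$ in $\ell^2(Z_N)$. Therefore
$$\|(B^\sharp-B^\flat)^*f\|\le CRg\,(\delta+o(1)).$$
Together with \eqref{sharp}, this gives \eqref{p3} for small $\delta$ and large $Q$.

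\smallskip\noindent{\bf 5) Proof of \eqref{p4}.} For $z\in X_E$ we have
$$(B^\sharp-B^\flat)z=\sum_{N\in E}z_Nv_N(Y_N+\tilde Y_N),$$
where $Y_N=\chi\cos(2\pi Ny_N)$ and $\tilde Y_N=(\chi+Y_N)e^{-2i\nu_Nt}$. Let $N'<N$. Then $|\la Y_N,Y_{N'}\ra|\le\delta$ by \eqref{delta}. In the integral $\la\tilde Y_N,\tilde Y_{N'}\ra$, the frequency is at least $N^2$, while the derivative of the amplitude is $o(1)N^2$ by \eqref{speed}. So this integral is $o(1)$. Since $\sum|z_Nv_N|^2\le Q^{-2}\|z\|^2$ and $\sum|z_Nv_N|\le g\|z\|$, we obtain
$$\|(B^\sharp-B^\flat)z\|^2\le C\big(Q^{-2}+g^2(\delta+o(1))\big)\|z\|^2 .$$
Together with \eqref{sharp}, this gives \eqref{p4} for small $\delta$ and large $Q$.
\end{proof}

\subsection{The propagator along a resonant path}

\begin{proposition}\label{prop_swap}
Let $g\ge1$, and let $I=[t_0,t_1]$ have length $2\pi/(|\eta|g^2)\le1$. If $Q$ is large enough, then for every $(g,Q)$-pair $(E,v)$ there is a smooth path in $(0,1)$, equal to $1/2$ near the endpoints and satisfying \eqref{p1} and \eqref{p2}, such that
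$$\Big\|e^{it_1A}\,\Gamma_{t_0}^{t_1}\,e^{-it_0A}z-\Big(z-\frac{2\la z,v\ra}{g^2}v\Big)\Big\|\le C_\eta\,g^{-1/4}\|z\|,\qquad z\in X_E .$$
\end{proposition}

\begin{proof}
In this proof the constants depend only on $\eta$. Let $\|z\|=1$ and put $\vartheta(t)=\eta g^2\int_{t_0}^t\chi^2$, so that $\vartheta(t_1)=\pm\pi$.

\smallskip\noindent{\bf 1) The rank-one model.} The operator \eqref{K} built from $B^\flat$ is $K^\flat f(t)=g^2\chi(t)\int_{t_0}^t\chi f$. A direct integration shows that $p=\la z,v\ra\chi e^{-i\vartheta}$ satisfies
\begin{equation}\label{model}
p+i\eta K^\flat p=B^\flat z,\qquad z-i\eta(B^\flat)^*p=z+\big(e^{-i\vartheta(t_1)}-1\big)\frac{\la z,v\ra}{g^2}v .
\end{equation}
The last vector is the reflection in the statement. Moreover $p=cf_0$, where $f_0=|I|^{-1/2}\chi e^{-i\vartheta}$ and $|c|\le g|I|^{1/2}\le C$. The function $f_0$ does not depend on $(E,v)$ or on $z$.

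\smallskip\noindent{\bf 2) Comparison with the model.} Let $\ell_0$ be the least integer with $2^{\ell_0}\ge g^{1/2}$. Apply Lemma \ref{lem_path} with
$$\mathcal F=\{1_Jf_0:J\in\mathcal D_\ell,\ 0\le\ell\le\ell_0\}.$$
By \eqref{p2} and the choice of $|I|$, the operator $B$ satisfies \eqref{adm} with $\kappa=1/2$ and $C_0\le C$. So does $B^\flat$. For $\ell<\ell_0$ and $J\in\mathcal D_\ell$, write
$$\big(BB^*-B^\flat(B^\flat)^*\big)1_{J^-}p=B(B-B^\flat)^*1_{J^-}p+(B-B^\flat)(B^\flat)^*1_{J^-}p .$$
The vector $(B^\flat)^*1_{J^-}p$ lies in $X_E$ and has norm at most $C$. By \eqref{p3} and \eqref{p4}, both terms have norm at most $Cg^{-1/2}$. Since the intervals $J^+$ of one generation are disjoint,
$$\|(K-K^\flat)p\|\le C\sum_{\ell<\ell_0}2^{\ell/2}g^{-1/2}+C\sum_{\ell\ge\ell_0}2^{-\ell/2}\le Cg^{-1/4}.$$
By \eqref{charge} and \eqref{model},
$$(1+i\eta K)(q-p)=(B-B^\flat)z-i\eta(K-K^\flat)p .$$
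Proposition \ref{prop_adm} bounds $(1+i\eta K)^{-1}$ by $C$, so $\|q-p\|\le Cg^{-1/4}$. Using \eqref{p3} once more, we get $\|B^*q-(B^\flat)^*p\|\le Cg^{-1/4}$. The second formulas in \eqref{charge} and \eqref{model} conclude the proof.
\end{proof}

\subsection{The cascade}

\begin{proof}[Proof of Theorem \ref{th_loss}]
{\bf 1) Times and states.} Let $g_j=16^jg_0$ for $j\ge0$, with $g_0\geq1$ so large that the lengths $2\pi/(|\eta|g_j^2)$ have sum less than $\min(T,1)$. Let $I_j=[t_j,t_{j+1}]$ be consecutive intervals of these lengths, with $t_0>0$ and $t_j\to T$. Choose an increasing sequence $Q_j\ge2$ such that Proposition \ref{prop_swap} applies on $I_j$ with $(g_j,Q_j)$.

Put $\beta_N=\min(1,N\omega(N^{-2}))$. Since \eqref{dini2} fails, $\sum_N\beta_N^2=\infty$. For every integer $s\ge1$, this series still diverges along one of the $s$ progressions $\{2^{r+ms}:m\ge0\}$. We can therefore choose, one after another, finite sets $E_j$ of powers of $2$ such that
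\begin{itemize}
\item consecutive elements of $E_j$ have ratio at least $Q_j$;
\item $\min E_0\ge Q_0$ and $\min E_j\ge Q_j\max E_{j-1}$ for $j\geq1$;
\item $\sum_{N\in E_j}\beta_N^2\ge(g_jQ_j)^2$.
\end{itemize}
Let $z_j$ be the normalization of $\sum_{N\in E_j}\beta_Nw_N$. The $z_j$ are orthonormal. The vector
$$v^j=\frac{g_j}{\sqrt2}(z_j-z_{j+1})$$
satisfies $|v^j_N|\le\beta_N/Q_j$, and $(E_j\cup E_{j+1},v^j)$ is a $(g_j,Q_j)$-pair. The associated reflection sends $z_j$ to $z_{j+1}$. On $I_j$, let $a$ be the path given by Proposition \ref{prop_swap} for this pair. Set $a=1/2$ on $[0,t_0]$ and at $T$.

\smallskip\noindent{\bf 2) Regularity of the path.} The path is smooth on $[0,T)$. Since $\omega$ is regular, for $h\le1$ we have $h^{1-\gamma}\le\omega(h)/\omega(1)$ and
$$\sum_N\omega(N^{-2})\min(1,N^2h)\le\omega(h)\sum_N\min\big((N^2h)^{-\gamma},(N^2h)^\gamma\big)\le C_\gamma\,\omega(h).$$
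So \eqref{p1} gives $|a(t)-a(s)|\le C_\omega Q_0^{-\gamma/2}\omega(|t-s|)$ on each $I_j$. Since $a=1/2$ at all the endpoints, the same bound holds on $[0,T]$ with twice the constant. For large $Q_0$ we get $[a]_\omega\le\varepsilon$.

\smallskip\noindent{\bf 3) The weak limit.} Let $\phi\in C_c^\infty((0,1)\setminus\{1/2\})$. For $t$ near $T$ we have $\phi(a(t))=0$, and \eqref{modes} gives $i\frac d{dt}\la\psi,\phi\ra=\la\psi,A\phi\ra$ for every solution. Hence
$$\|(\Gamma_0^t)^*\phi-(\Gamma_0^s)^*\phi\|\le|t-s|\,\|A\phi\|$$
for $s,t$ near $T$. By density, $(\Gamma_0^t)^*$ converges strongly to an isometry $W^*$. This proves (a).

\smallskip\noindent{\bf 4) The vanishing state.} The unit vectors $\phi_j=(\Gamma_0^{t_j})^*e^{-it_jA}z_j$ satisfy
$$\|\phi_{j+1}-\phi_j\|\le C_\eta g_j^{-1/4}=C_\eta g_0^{-1/4}2^{-j}$$
by Proposition \ref{prop_swap}. Let $\psi_*$ be their limit. Then $\|\Gamma_0^{t_j}\psi_*-e^{-it_jA}z_j\|\to0$. The sequence $e^{-it_jA}z_j$ is orthonormal, so it tends weakly to $0$. This proves (b).

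The inequality in the theorem follows from $\|W\|\le1$ and $W\psi_*=0$. If $\la\psi^0,\psi_*\ra\ne0$, the weak limit has a smaller norm than $\psi^0$, so it is not a strong limit. A solution on $[0,T]$, or a uniform limit of Galerkin approximations, would be continuous at $T$ and equal to $\Gamma_0^t\psi^0$ for $t<T$ by Theorem \ref{th_well}. This is impossible.
\end{proof}

\subsection{Arbitrary initial states}

To prove Corollary \ref{cor_any}, we steer $\psi^0$ close to $\psi_*$ using the position of the obstacle alone. The use of rationally independent eigenvalues is standard in bilinear control; see for instance \cite{CMSB}.

\begin{proof}[Proof of Corollary \ref{cor_any}]
Consider the propagators along continuous piecewise affine paths from $1/2$ to $1/2$, of any duration. Let $\mathcal G$ be their strong closure in the unitary group. It is a semigroup, and it suffices to show that it acts transitively on the unit sphere. Indeed, some such path then brings $\psi^0$ within $\varepsilon/2$ of $\psi_*$. By Theorem \ref{th_well}(c), we may replace it, with a further error $\varepsilon/2$, by a smooth path in $(0,1)$ that equals $1/2$ near its endpoints. We then append the path of Theorem \ref{th_loss}.

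\smallskip\noindent{\bf 1) Fast displacements.} Along an affine path of speed $V$, the function $B\varphi$ is a sum of exponentials with frequencies $\nu_k\pm\pi kV$. For $|J|\le1$, an interval of length $1/|J|$ contains at most $C|J|^{-1/2}$ of these frequencies, uniformly in $V$. Majorizing $1_J$ by a Fej\'er kernel and using Schur's test, we find $\|1_JB\|^2\le C|J|^{1/2}$. By \eqref{charge}, the propagator of an affine displacement tends strongly to $1$ as its duration tends to $0$. So $\mathcal G$ contains $e^{-itA_x}$ for all $t\ge0$ and $x\in[0,1]$, where $A_x=A+\eta\delta_x$.

\smallskip\noindent{\bf 2) Rational independence.} The eigenvalues $\lambda_k(x)=\mu^2$ of $A_x$ are the zeros of
$$\frac{\sin\mu}\mu+\eta\,\frac{\sin(\mu x)\sin(\mu(1-x))}{\mu^2}.$$
As a function of $\mu^2$, this Sturm--Liouville characteristic function has simple zeros, so the $\lambda_k$ are analytic in $x$. Near $x=0$ put $y=k\pi x$, $\mu=k\pi(1+x^2r)$ and $s=y(1+x^2r)$. With $\sinc s=(\sin s)/s$, the equation becomes
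$$\frac{\tan(xyr)}{xy}=\frac{\eta(1+x^2r)\sinc^2s}{1+\eta x\sinc s\cos s}.$$
The implicit function theorem gives a solution $r(x,y)$ that is analytic near $(0,0)$ and even in $y$, with $r(0,y)=\eta\sinc^2y$. Thus $\lambda_k(x)=\nu_k+\Phi(x,k\pi x)$, where $\Phi=y^2(2r+x^2r^2)$ does not depend on $k$ and $\Phi(0,y)=2\eta\sin^2y$.

For $n\geq1$, the coefficient of $x^{2n}$ in $\lambda_k$ is therefore a polynomial in $k^2$ of exact degree $n$, without constant term. By Vandermonde's determinant, the functions $\lambda_k$ are linearly independent. By analyticity, their values are rationally independent for all $x$ outside a countable set. For these $x$, Kronecker's theorem shows that $\mathcal G$ contains every unitary operator that is diagonal in the eigenbasis of $A_x$.

\smallskip\noindent{\bf 3) Transitivity.} Let $\mathcal S$ be the closed set of unit vectors $\phi$ such that $1+(e^{i\theta}-1)\la\cdot,\phi\ra\phi\in\mathcal G$ for all $\theta\in\R$. It contains the normalized eigenfunctions of $A_x$ for the points $x$ above. Letting $x\to0$, we see that it contains every $w_j$. Take one such $x$ that is irrational, and an eigenpair $(\lambda,\phi)$ of $A_x$. Then $\phi(x)\ne0$, since otherwise $\phi$ would be an eigenfunction of $A$ vanishing at $x$. So
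$$(\lambda-\nu_j)\la\phi,w_j\ra=\eta\,\phi(x)w_j(x)\ne0\qquad\text{for all }j .$$

If two vectors of $\mathcal S$ are neither parallel nor orthogonal, their phase rotations generate the unitary group of the plane that they span. The unit sphere of that plane then lies in $\mathcal S$. Since $\mathcal S$ is closed, it follows by induction on $n$ that $\mathcal S$ contains the unit sphere of ${\rm span}(\phi,w_1,\dots,w_n)$. So $\mathcal S$ is the whole unit sphere, and $\mathcal G$ contains the unitary group of every plane.
\end{proof}

\section{Random paths}\label{sec_random}

The paths of Section \ref{sec_loss} are tuned to the spectrum. Random paths can be much rougher and still give a unitary dynamics.

\begin{theorem}\label{th_random}
Let $\beta^H$ be a fractional Brownian motion of Hurst index $H\in(0,1)$. Let $X=x_0+\sigma\beta^H$ with $\sigma>0$, and let $a(t)={\rm dist}(X(t),2\mathbb Z)$ be its reflection into $[0,1]$. Almost surely, conclusions (a) and (b) of Theorem \ref{th_well} hold for all $T>0$, all $\eta\in L^\infty((0,T),\R)$ and all $\psi^0\in L^2$.
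\end{theorem}

\begin{proof}
If $H>1/2$, the path is H\"older continuous with an exponent above $1/2$, and Theorem \ref{th_well} applies. Let $H\le1/2$. By Proposition \ref{prop_adm} and the stationarity of the increments, it suffices to prove \eqref{adm} on $[0,1]$, and it is enough to consider dyadic intervals $J$.

We have $w_k(a(t))=\pm w_k(X(t))$, with a sign that does not depend on $k$. Since $-X$ is a process of the same kind, we only need to bound the norm of the Gram matrix
$$G_{jk}(J)=\int_J\xi_j\overline{\xi_k}\,dt,\qquad\xi_k(t)=e^{i\pi kX(t)-i\nu_kt},\qquad j,k\ge1,$$
by a random constant times a positive power of $|J|$.

\smallskip\noindent{\bf 1) The case $H<1/2$.} We use moment bounds of the type found in \cite{CG}. The local nondeterminism of fractional Brownian motion \cite{Be,Pi} states that, for $t_1<\dots<t_{2n}$ and real $c_i$,
$${\rm Var}\sum_ic_i\big(X(t_{i+1})-X(t_i)\big)\ge c\sum_ic_i^2(t_{i+1}-t_i)^{2H},\qquad c=c(n,H,\sigma)>0 .$$
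Expand $\E|G_{k+m,k}(J)|^{2n}$, for $m\geq1$, and order the $2n$ times. The random phase has the above form, with $|c_i|\ge\pi m$ for odd $i$. Integrating first in the $n$ gaps of odd index, we get
$$\E|G_{k+m,k}(J)|^{2n}\le C_n\big(|J|\,m^{-1/H}\big)^n .$$

Put $\lambda=m/|J|$ and fix $0<\delta<\min(\frac14,\frac1{2H}-1)$. For $n$ large, Markov's inequality and the Borel--Cantelli lemma show that, almost surely,
$$|G_{k+m,k}(J)|\le C\lambda^\delta|J|^{1/2}m^{-1/(2H)}\qquad\text{for all }J,\ m\text{ and }k\le\lambda^{6/H}.$$
For $k>\lambda^{6/H}$, we shift the variable of integration by $\pi/(\nu_{k+m}-\nu_k)\le1/k$. Since $X$ is $\frac H2$-H\"older, this gives $|G_{k+m,k}(J)|\le Cmk^{-H/2}\le C\lambda^{-2}$. We sum over $m$ and use Schur's test to obtain $\|G(J)\|\le C|J|^{1/4}$.

\smallskip\noindent{\bf 2) The case $H=1/2$.} Here the sum over $m$ diverges, and we need cancellations between the entries. Let $n_0=\lceil|J|^{-1/2}\rceil$. The Gram matrix of the modes $k<n_0$ has norm at most $|J|^{1/2}$, so we restrict the indices to $n_0\le j,k\le n$. Write $m=j-k$, $s=j+k$ and $\beta=\beta^{1/2}$. For $m\ne0$, It\^o's formula gives
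$$G_{jk}=\mathsf L_{jk}\int_J\xi_j\overline{\xi_k}\,d\beta+O\Big(\frac1{|m|s}\Big),\qquad\mathsf L_{jk}=\frac\sigma{\pi(s-i\sigma^2m/2)} .$$
The remainder is a boundary term, and it has Hilbert--Schmidt norm at most $Cn_0^{-1/2}\le C|J|^{1/4}$. The diagonal of $G$ equals $|J|$.

Put $\mathsf L_{jj}=0$ and $J=[t_0,t_1]$. Consider the Hermitian matrices
$$\mathsf L(t)=\big(\mathsf L_{jk}\xi_j(t)\overline{\xi_k(t)}\big)_{j,k},\qquad\mathsf M_t=\int_{t_0}^t\mathsf L(r)\,d\beta_r,\qquad\mathsf V=\int_J\mathsf L(t)^2dt .$$
It remains to bound $\mathsf M=\mathsf M_{t_1}$. We use the fourth-moment case of the noncommutative Burkholder--Gundy inequality \cite{PX}, which has a short proof here. It\^o's formula and the inequality $\tr(\mathsf M_t\mathsf L(t))^2\le\tr\mathsf M_t^2\mathsf L(t)^2$ give the first step below. The second uses $\mathsf M_t^2\le\E(\mathsf M^2\,|\,\beta_r,\ r\le t)$:
$$\E\tr\mathsf M^4\le6\,\E\int_J\tr\mathsf M_t^2\mathsf L(t)^2dt\le6\,\E\tr\mathsf M^2\mathsf V .$$
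By the Cauchy--Schwarz inequality, $\E\tr\mathsf M^4\le36\,\E\tr\mathsf V^2$.

Now $\mathsf V_{jk}=(\mathsf L^2)_{jk}G_{jk}$, and
$$|(\mathsf L^2)_{jk}|\le C\sum_l\frac1{(j+l)(k+l)}\le\frac C{\sqrt{jk}},\qquad\E|G_{jk}|^2\le C\,\frac{|J|+m^{-2}}{jk}\quad(m\ne0).$$
Therefore
$$\E\|\mathsf M\|^4\le C\Big(\frac{|J|^2}{n_0}+\frac{|J|}{n_0^2}+\frac1{n_0^3}\Big)\le C|J|^{3/2}.$$
The norm of $\mathsf M$ increases with $n$, so the same bound holds for its supremum over $n$. The sum of $|J|^{-1/4}\sup_n\|\mathsf M\|^4$ over all dyadic $J$ thus has finite expectation. Almost surely, $\|G(J)\|\le C|J|^{1/16}$ for all dyadic $J$.
\end{proof}

\section{Comments}\label{sec_comments}

\emph{Weaker solutions are not unique.} Continue the solution $\Gamma_0^t\psi_*$ by zero for $t\ge T$, with $a=1/2$. By \eqref{partial} and the bounds in the proof of Proposition \ref{prop_swap}, the functions $(P^n\psi)(t,a(t))$ are bounded in $L^2(I_j)$ uniformly in $n$ and $j$. Since $|I_j|$ decreases geometrically, they converge in $L^p$ on the whole time interval for every $p\in[1,2)$, and \eqref{modes} holds across $T$. Reversing time, we obtain a nonzero, weakly continuous solution with zero initial datum and with $q\in L^p$ for all $p<2$.

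\emph{Several obstacles.} Proposition \ref{prop_adm} holds with the same proof when $B$ takes values in $L^2(I,\C^d)$ and $\eta$ is a real diagonal matrix. So Theorems \ref{th_well} and \ref{th_random} extend to finitely many Dirac potentials. Their paths may cross, which is excluded in \cite{CD}.

\emph{Scope of the threshold.} Condition \eqref{dini} decides, among regular moduli, whether \emph{all} paths of $C^\omega$ give a unitary dynamics. Theorem \ref{th_random} shows that it is not necessary for an individual path, and we do not characterize the individual paths that conserve mass. The state $\psi_*$ is constructed in $L^2$. Smooth data close to it lose almost all their mass, but we have not shown that a smooth datum can lose all of it.

\end{document}
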